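# Regression Discontinuity Designs with Covariates: A Short Proof of Robust Bias-Corrected Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Calonico, Cattaneo, Farrell and Titiunik (2018): the bias-corrected, covariate-adjusted regression discontinuity estimator is asymptotically normal, and its variance estimators are consistent. The proof rests on one inequality for the estimator's weights and one law of large numbers for squared residuals. It computes no limiting bias or variance constant and does not split into cases according to the ratio of the bandwidths $h$ and $b$. The printed statement needs a correction when $h/b$ is not bounded away from zero: under its hypotheses, normality holds for every admissible distribution if and only if $nh^5b^2\to0$. We prove both directions.

## 1 Introduction

In a sharp Regression Discontinuity (RD) design, a unit is treated when its score reaches a known cutoff, and the treatment effect is estimated by comparing local linear fits on the two sides. Applied researchers routinely add covariates to these fits to gain precision. Calonico, Cattaneo, Farrell and Titiunik (2018, hereafter CCFT) gave this practice its large sample justification. Their Theorem 2 states that the covariate-adjusted estimator with bandwidth $h$, bias-corrected with a pilot bandwidth $b$, is asymptotically normal, and that its variance can be estimated consistently.

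Three features make a direct proof laborious. The estimator combines correlated fits at two bandwidths whose ratio may vanish or fail to converge, and one must show that their errors do not cancel. The covariate coefficient is estimated from the same data. Finally, the nearest-neighbor and plug-in variance estimators each call for a consistency argument.

We avoid most of this work with two observations.

1. One counting inequality controls the powers of the bias-corrected weights $w_i$. It bounds the bias and the variance from above and gives Lyapunov's condition. Applied to $\sum|w_i|^{1/2}$, it also bounds the variance from below, by Hölder's inequality and because the weights sum to one. The covariance between the estimator and its bias correction is never calculated.
2. The covariate coefficient and the two variance estimators are all functions of weighted sums of squared residuals. One lemma proves all three consistent.

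The only limit theorem we import is Lyapunov's, and no result of CCFT is used. Their probability limits (Lemma 1) and mean squared error (MSE) expansion (Theorem 1) follow in a few more lines.

Our statement departs from theirs in one respect, and it has to. They assume $nh^7\to0$ and $\limsup h/b<\infty$, whereas normality requires $nh^5b^2\to0$. Their hypotheses imply this rate when $h/b$ is bounded away from zero or $nh^5=O(1)$, which covers the bandwidth rates they recommend. For all remaining bandwidth sequences along which the rate fails, we show that the printed conclusion is false. The correct rate is not new: for bounded $h/b$, it is equivalent to the condition $n\min\{h^5,b^5\}\max\{h^2,b^2\}\to0$ of Calonico, Cattaneo and Titiunik (2014). Our point of reference is the main text of the arXiv version of CCFT. We make no claim about the wording in their supplemental appendix, and we do not treat its extensions to other designs or to clustered data.

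Two lines of earlier work are relevant. The first proceeds through explicit bias and variance expansions. It includes Calonico, Cattaneo and Titiunik (2014), who introduced robust bias correction in RD designs, CCFT, and recently Caetano, Caetano and Escanciano (2026). Closest to us in purpose are Kramer and Kreiß (2023), who simplify an argument of Kreiß and Rothe (2023) to reprove normality with covariates. Their proof expands bandwidth-dependent population regressions in four propositions and assumes a thrice differentiable score density. Their theorem covers neither the estimated bias correction nor variance estimation.

The second line treats RD estimators as weighted sums given the scores, and we borrow from it. Conditional central limit arguments appear in Armstrong and Kolesár (2018), Imbens and Wager (2019), and Noack, Olma and Rothe (2026b). Closest in method are Noack, Olma and Rothe (2026a), who stress that under covariate balance an estimated adjustment need only converge, at no particular rate. Polynomial reproduction and bounds on local polynomial weights are textbook material (Tsybakov, 2009, Section 1.6). Calonico, Cattaneo and Farrell (2018) view a bias-corrected estimator as a single smoother. Nearest-neighbor residuals come from Abadie and Imbens (2006), and the partialling-out step is also the starting point of CCFT. Our contribution is the reduction of the whole theorem to the two observations above, together with the converse.

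Section 2 sets out the framework. Sections 3 and 4 state the results on estimation and inference, and Section 5 concludes. The Appendix contains the proofs; that of the main theorem occupies A.1–A.4.

## 2 Sharp RD Designs with Covariates

We observe a random sample of outcomes $Y_i$, scores $X_i$, and covariates $Z_i\in\mathbb R^d$, $i=1,\dots,n$. The cutoff is zero, treatment is $T_i=\mathbb 1(X_i\ge0)$, and $D_i=2T_i-1$. Stack $S_i=(Y_i,Z_i')'$, so that $S_i=S_i(T_i)$ for potential values $S_i(0)$ and $S_i(1)$. With the subscript $-$ for $t=0$ and $+$ for $t=1$, let
$$\mu_\pm(x)=\mathbb E[S_i(t)\mid X_i=x],\qquad \Sigma_\pm(x)=\mathbb V[S_i(t)\mid X_i=x].$$
An omitted argument means $x=0$. Write $\tau_S=\mu_+-\mu_-=(\tau,\tau_Z')'$. The target is $\tau$, and $\tau_Z=0$ expresses covariate balance.

The covariate-adjusted estimator $\tilde\tau$ and the coefficient $\tilde\gamma$ are the values of $\beta_1$ and $\gamma$ at the minimum of
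$$\sum_iK(X_i/h)\,(Y_i-\beta_0-T_i\beta_1-X_i\beta_2-T_iX_i\beta_3-Z_i'\gamma)^2. \tag{1}$$
For a positive definite matrix $A$ partitioned like $S_i$, let $g(A)=A_{ZZ}^{-1}A_{ZY}$. This is the minimizer of $(1,-\gamma')A(1,-\gamma')'$ over $\gamma$. Set
$$\gamma_Y=g(\Sigma_-+\Sigma_+),\qquad s=(1,-\gamma_Y')',\qquad \tilde s=(1,-\tilde\gamma')'.$$
(CCFT print these vectors without the minus sign, which their partialling-out identity requires.)

### 2.1 Notation and Regularity Conditions

**Assumption 1.** Conditions (a)–(d) hold in a neighborhood of zero, and the tuning parameters satisfy (e)–(f).

- (a) $X_i$ has a continuous, positive density $f$.
- (b) $\mu_\pm(x)$ have three continuous derivatives.
- (c) $\Sigma_\pm(x)$ are continuous and positive definite.
- (d) $\mathbb E[|S_i(t)|^4\mid X_i=x]$ is bounded for $t=0,1$.
- (e) $K(u)=k(|u|)$, where $k\ge0$ is bounded, vanishes outside $[0,1]$, and is positive and continuous on $(0,1)$.
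- (f) $nh\to\infty$, $b\to0$, and $\rho:=h/b$ is bounded.

The hypotheses of CCFT's Theorem 2 imply Assumption 1, which is maintained throughout. Part (f) gives $h\to0$ and $nb\to\infty$. In results that do not involve $b$, take $b=h$.

Let $\sum_+$ and $\sum_-$ denote sums over treated and control units, and let $r_p(u)=(1,u,\dots,u^p)'$. For $p\le3$, $v\in\{h,b\}$, and a unit $i$ on side $\pm$, define
$$\Gamma_{\pm,p}(v)=\frac1{nv}\sum\nolimits_\pm K\Big(\frac{X_j}v\Big)r_p\Big(\frac{X_j}v\Big)r_p\Big(\frac{X_j}v\Big)',\qquad L_{p,i}(v)=\frac1{nv}K\Big(\frac{X_i}v\Big)\Gamma_{\pm,p}(v)^{-1}r_p\Big(\frac{X_i}v\Big).$$
The one-sided local polynomial fit of $S_i$, evaluated at $x$, is $\sum_\pm S_jL_{p,j}(v)'r_p(x/v)$. Let $N_\pm(v)$ count the units on side $\pm$ with $|X_i|\le v$. Then, in probability,
$$\Gamma_{\pm,p}(v)\to f(0)\int_0^1k(u)r_p(\pm u)r_p(\pm u)'\,du,\qquad \frac{N_\pm(v)}{nv}\to f(0). \tag{2}$$
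Indeed, the means converge by a change of variables and the variances are $O(1/(nv))$. The limit matrices are positive definite, since a nonzero polynomial cannot vanish on $(0,1)$.

Every subsequence has a further subsequence along which (2) holds almost surely. Convergence in probability, convergence in distribution, and boundedness in probability can be checked along such subsequences. Each passes from its conditional to its unconditional form by dominated convergence. **We therefore treat the scores as fixed numbers that satisfy (2) and are distinct near the cutoff.** The errors $\varepsilon_i=S_i-\mu_\pm(X_i)$ are then independent and centered, with variances $\Sigma_i=\Sigma_\pm(X_i)$. Bounds are asserted for large $n$, and $C$ denotes positive constants that do not depend on $n$ or $i$.

The definitions and (2) give
$$\sum\nolimits_\pm L_{p,i}(v)\,r_p(X_i/v)'=I,\qquad |L_{p,i}(v)|\le\frac C{nv}\mathbb 1(|X_i|\le v),\qquad N_\pm(v)\le Cnv. \tag{3}$$
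It follows that
$$\sum\nolimits_\pm(S_i-\mu_\pm)L_{p,i}(v)'\to_{\mathbb P}0, \tag{4}$$
because each entry has mean $O(v)$ and variance $O(1/(nv))$. Finally, put $U_i=\max\{1,|X_i|/h\}$.

## 3 Estimation with Covariates

Let $\ell_i$ be the first entry of $L_{1,i}(h)$. For fixed $\gamma$, minimizing (1) amounts to two one-sided local linear fits of $(1,-\gamma')S_i$. Hence
$$\tilde\tau=\tilde s'\hat\tau_S,\qquad \hat\tau_S=\sum_iD_i\ell_iS_i. \tag{5}$$

Both $\tilde s$ and the standard errors are built from residuals, which come in two kinds. For a unit $i$ on side $\pm$, the *plug-in* residual is
$$\hat\varepsilon_i=\sqrt{\omega_i}\,\Big(S_i-\sum\nolimits_\pm S_jL_{p,j}(v)'r_p(X_i/v)\Big).$$
We allow any degree $p\le2$, either bandwidth $v\in\{h,b\}$, and any factors $\omega_i$ that depend only on the scores and satisfy $\max_i|\omega_i-1|\to0$. This includes the usual HC0–HC3 corrections, since the leverages $L_{p,i}(v)'r_p(X_i/v)$ are $O(1/(nv))$ by (3). The *nearest-neighbor* residual is
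$$\hat\varepsilon_i=\sqrt{\frac J{J+1}}\,\Big(S_i-\frac1J\sum_{j\in\mathcal J(i)}S_j\Big),$$
where $J$ is fixed and $\mathcal J(i)$ contains the $J$ other units on the same side whose scores are closest to $X_i$.

**Lemma 1 (Squared Residuals).** *Let $a_i\ge0$ be functions of the scores that vanish for $|X_i|>\max\{h,b\}$ and satisfy $\sum_ia_iU_i^4\le C$ and $\sum_ia_i^2\to0$. Then, for either kind of residual,*
$$\sum\nolimits_\pm a_i\,(\hat\varepsilon_i\hat\varepsilon_i'-\Sigma_\pm)\to_{\mathbb P}0.$$

Taking the $a_i$ to be the kernel weights identifies the limit of $\tilde\gamma$.

**Lemma 2 (Probability Limits).** *We have $\tilde s\to_{\mathbb P}s$ and $\tilde\tau\to_{\mathbb P}\tau-\tau_Z'\gamma_Y$.*

The same argument gives the limits of the four interacted or demeaned estimators in CCFT's Lemma 1; see Appendix A.6.

## 4 Inference with Covariates

### 4.1 MSE Expansion

Following CCFT, let $\mathsf{MSE}[\tilde\tau]=\mathbb E[(s'\hat\tau_S-s'\tau_S)^2\mid X_1,\dots,X_n]$. Define
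$$\kappa_\pm=\sum\nolimits_\pm\ell_i(X_i/h)^2,\qquad \mathcal B(h)=\tfrac12s'\big(\kappa_+\mu_+^{(2)}-\kappa_-\mu_-^{(2)}\big),\qquad \mathcal V(h)=nh\sum_i\ell_i^2\,s'\Sigma_is.$$

**Theorem 1 (MSE Expansion).** *Under Assumption 1,*
$$\mathsf{MSE}[\tilde\tau]=h^4\{\mathcal B(h)+O_{\mathbb P}(h)\}^2+\frac{\mathcal V(h)}{nh}.$$

When $\mathcal B(h)$ has a nonzero limit, the first term is $h^4\mathcal B(h)^2\{1+o_{\mathbb P}(1)\}$, the form given by CCFT. The expansion motivates the bias correction but is not used in proving the main theorem.

### 4.2 Asymptotic Distribution and Valid Inference

Let $q_i$ be the last entry of $L_{2,i}(b)$, so that $b^{-2}\sum_\pm q_iS_i$ is the local quadratic estimator of $\mu_\pm^{(2)}/2$. Substituting this estimator and $\tilde s$ into $\mathcal B(h)$ gives the bias estimator $\tilde{\mathcal B}(b)$. By (5), the bias-corrected estimator is
$$\tilde\tau^{\mathtt{bc}}=\tilde\tau-h^2\tilde{\mathcal B}(b)=\tilde s'\sum_iD_iw_iS_i,\qquad w_i=\ell_i-\rho^2\kappa_\pm q_i\ \text{ on side }\pm. \tag{6}$$
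The variance formula, its estimator, and the test statistic are
$$\mathcal V^{\mathtt{bc}}=nh\sum_iw_i^2\,s'\Sigma_is,\qquad \tilde{\mathcal V}^{\mathtt{bc}}=nh\sum_iw_i^2(\tilde s'\hat\varepsilon_i)^2,\qquad \tilde T=\frac{\tilde\tau^{\mathtt{bc}}-\tau}{\sqrt{\mathcal V^{\mathtt{bc}}/(nh)}}.$$
Here $\mathcal V^{\mathtt{bc}}$ is CCFT's Kronecker-product formula written as a sum: their vector $\mathbf P^{\mathtt{bc}}_\pm$ has entries $\sqrt{nh}\,w_i$ on side $\pm$ and zeros elsewhere.

The next lemma contains everything the main proof needs about the weights.

**Lemma 3 (Bias-Corrected Weights).** *On each side of the cutoff:*

*(a) $\sum_\pm w_iP(X_i)=P(0)$ for every polynomial $P$ of degree at most two.*

*(b) For fixed $\alpha>0$ and $m\ge0$,*
$$\sum\nolimits_\pm|w_i|^\alpha U_i^m\le C\,(nh)^{1-\alpha}\big(1+\rho^{3\alpha-m-1}\big). \tag{7}$$

*(c) $nh\sum_\pm w_i^2\ge1/C$.*

Inequality (7) is used with four pairs $(\alpha,m)$. The pair $(1/2,0)$ yields part (c), and $(1,3)$ bounds the bias. The pairs $(2,4)$ and $(4,0)$ verify the hypotheses of Lemma 1 for $a_i=nh\,w_i^2$, the second of which is also Lyapunov's condition.

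**Theorem 2 (Asymptotic Normality).** *Let Assumption 1 hold and let $\tau_Z=0$. Then, for either kind of residual,*
$$\tilde{\mathcal V}^{\mathtt{bc}}/\mathcal V^{\mathtt{bc}}\to_{\mathbb P}1\qquad\text{and}\qquad \tilde T-\Delta_n\to_d\mathcal N(0,1),$$
*where the standardized bias $\Delta_n$, defined in (11), is $O_{\mathbb P}(\sqrt{nh^5b^2})$. In particular, $\tilde T\to_d\mathcal N(0,1)$ if $nh^5b^2\to0$.*

Under this rate, the interval $\tilde\tau^{\mathtt{bc}}\pm1.96\,\{\tilde{\mathcal V}^{\mathtt{bc}}/(nh)\}^{1/2}$ attains its nominal 95% coverage asymptotically.

### 4.3 The Bandwidth Condition

If $\rho$ is bounded away from zero, as when $b=h$, then $nh^5b^2\to0$ is the same as CCFT's condition $nh^7\to0$. If $nh^5=O(1)$, as at the MSE-optimal and coverage-optimal rates, it follows from $b\to0$. In general it cannot be dropped.

**Theorem 3 (Necessity).** *Let $X_i$ be uniform on $[-1,1]$, let $Z_i(0)=Z_i(1)$ and $e_i$ be standard normal, and let the three be independent. Put $Y_i(0)=e_i$ and $Y_i(1)=X_i^3+e_i$. Take any kernel and bandwidths satisfying Assumption 1(e)–(f) and $nh^7\to0$. If $nh^5b^2\not\to0$, then $\tilde T$ does not converge in distribution to $\mathcal N(0,1)$.*

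This distribution satisfies CCFT's Assumption SRD and has $\tau_Z=0$. The bandwidths $h=n^{-1/6}$ and $b=n^{-1/24}$ are an example. Theorem 2 thus establishes CCFT's conclusion for every kernel and bandwidth sequence, among those they allow, for which it is true.

## 5 Conclusion

Robust bias-corrected inference with covariates follows from polynomial reproduction, the weight inequality (7), and a law of large numbers for squared residuals. Limiting kernel constants remain useful for choosing bandwidths, but validity can be proved without them. The argument also shows that the conditional variances need only be continuous, and it identifies the exact restriction on the pilot bandwidth.

## References

Abadie, A., and Imbens, G. W. (2006), "Large Sample Properties of Matching Estimators for Average Treatment Effects," *Econometrica*, 74, 235–267.

Armstrong, T. B., and Kolesár, M. (2018), "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

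Caetano, C., Caetano, G., and Escanciano, J. C. (2026), "Identification and Estimation in Fuzzy Regression Discontinuity Designs with Covariates," arXiv:2602.01417.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2018), "On the Effect of Bias Estimation on Coverage Accuracy in Nonparametric Inference," *Journal of the American Statistical Association*, 113, 767–779.

Calonico, S., Cattaneo, M. D., Farrell, M. H., and Titiunik, R. (2018), "Regression Discontinuity Designs Using Covariates," arXiv:1809.03904. Published in *Review of Economics and Statistics*, 101 (2019), 442–451.

Calonico, S., Cattaneo, M. D., and Titiunik, R. (2014), "Robust Nonparametric Confidence Intervals for Regression-Discontinuity Designs," *Econometrica*, 82, 2295–2326.

Imbens, G. W., and Wager, S. (2019), "Optimized Regression Discontinuity Designs," *Review of Economics and Statistics*, 101, 264–278.

Kramer, P., and Kreiß, A. (2023), "Estimating Average Treatment Effects in Regression Discontinuity Designs with Covariates under Minimal Assumptions," arXiv:2310.08976.

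Kreiß, A., and Rothe, C. (2023), "Inference in Regression Discontinuity Designs with High-Dimensional Covariates," *Econometrics Journal*, 26, 105–123.

Noack, C., Olma, T., and Rothe, C. (2026a), "Flexible Covariate Adjustments in Regression Discontinuity Designs," arXiv:2107.07942, first version 2021.

Noack, C., Olma, T., and Rothe, C. (2026b), "Inference in Regression Discontinuity Designs with Clustered Data," arXiv:2603.18870.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

## Appendix: Proofs

The scores are fixed, as explained in Section 2.1. We use Lyapunov's theorem in the following form. If each row of a triangular array consists of independent centered variables whose variances sum to one and whose fourth moments sum to $o(1)$, then the row sums converge in distribution to $\mathcal N(0,1)$.

### A.1 Proof of Lemma 1

Fix a side, drop its subscript, and consider only units with $|X_i|\le\bar v:=\max\{h,b\}$. We first show that, uniformly over these units,
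$$|\hat\varepsilon_i-\xi_i|\le o_{\mathbb P}(1)\,U_i^2, \tag{8}$$
where $\xi_i$ involves the errors but not the regression function.

*Plug-in residuals.* Let $\xi_i=\sqrt{\omega_i}\,\varepsilon_i$. The fit reproduces constants by (3), so
$$\frac{\hat\varepsilon_i-\xi_i}{\sqrt{\omega_i}}=\mu(X_i)-\mu(0)-\Big[\sum_j(S_j-\mu(0))L_{p,j}(v)'\Big]r_p(X_i/v).$$
Here $\mu(X_i)-\mu(0)=O(\bar v)$, and the bracket is $o_{\mathbb P}(1)$ by (4). Also $|r_p(X_i/v)|\le CU_i^2$, since $p\le2$ and $h/v\le C$. This gives (8).

*Nearest-neighbor residuals.* Let $\xi_i=\sqrt{J/(J+1)}\,(\varepsilon_i-J^{-1}\sum_{j\in\mathcal J(i)}\varepsilon_j)$. By (2), more than $J$ units on this side lie within $\bar v$ of the cutoff, so every neighbor of $i$ is within $\bar v$ of $X_i$. As $\mu$ is Lipschitz near zero, $|\hat\varepsilon_i-\xi_i|\le C\bar v$, which gives (8).

In both cases $\mathbb E|\xi_i|^4\le C$ and $\mathbb E[\xi_i\xi_i']\to\Sigma$ uniformly in $i$; for neighbors, the latter uses $\frac J{J+1}(1+\frac1J)=1$. Number the units in order of their scores. Each $\xi_i$ involves only errors at most $J$ places from $i$, with $J=0$ for plug-in residuals. Hence $\xi_i$ and $\xi_j$ are independent when $|i-j|>2J$, and each entry of $\sum a_i\xi_i\xi_i'$ has variance at most
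$$C\sum_{|i-j|\le2J}a_ia_j\le C(4J+1)\sum_ia_i^2\to0.$$
Since $\sum a_i\le C$, Chebyshev's inequality gives $\sum a_i(\xi_i\xi_i'-\Sigma)\to_{\mathbb P}0$.

Finally, $\sum a_i|\xi_i|^2=O_{\mathbb P}(1)$, while (8) gives $\sum a_i|\hat\varepsilon_i-\xi_i|^2\le o_{\mathbb P}(1)\sum a_iU_i^4=o_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality, $\sum a_i(\hat\varepsilon_i\hat\varepsilon_i'-\xi_i\xi_i')\to_{\mathbb P}0$. ∎

### A.2 Proof of Lemma 2

Take $a_i=K(X_i/h)/(nh)$ and the plug-in residuals with $p=1$, $v=h$, $\omega_i=1$. These weights satisfy the hypotheses of Lemma 1 by (3). By (2), $\sum_\pm a_i\to c:=f(0)\int_0^1k>0$ on both sides. Hence
$$\hat\Omega_\pm:=\sum\nolimits_\pm a_i\hat\varepsilon_i\hat\varepsilon_i'\to_{\mathbb P}c\,\Sigma_\pm. \tag{9}$$
Minimizing (1) over $\beta_0,\dots,\beta_3$ leaves $nh\,(1,-\gamma')(\hat\Omega_-+\hat\Omega_+)(1,-\gamma')'$. Since $g$ is continuous and scale invariant,
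$$\tilde\gamma=g(\hat\Omega_-+\hat\Omega_+)\to_{\mathbb P}\gamma_Y.$$
Also $\hat\tau_S\to_{\mathbb P}\tau_S$, by (4) and $\sum_\pm\ell_i=1$. The limit of $\tilde\tau$ follows from (5). ∎

### A.3 Proof of Lemma 3

(a) By (3) and the definition of $\kappa_\pm$,
$$\sum\nolimits_\pm\ell_i\,(1,X_i,X_i^2)=(1,0,h^2\kappa_\pm),\qquad \sum\nolimits_\pm q_i\,(1,X_i,X_i^2)=(0,0,b^2).$$
Since $\rho^2b^2=h^2$, we obtain $\sum_\pm w_i\,(1,X_i,X_i^2)=(1,0,0)$.

(b) By (3), $|\kappa_\pm|\le C$, and so
$$|w_i|\le\frac C{nh}\big\{\mathbb 1(|X_i|\le h)+\rho^3\,\mathbb 1(|X_i|\le b)\big\}.$$
At most $Cnh$ units have $|X_i|\le h$. For these, $|w_i|\le C/(nh)$ and $U_i=1$. Every other unit with nonzero weight has $h<|X_i|\le b$, and there are at most $Cnh/\rho$ of them. For these, $|w_i|\le C\rho^3/(nh)$ and $U_i\le1/\rho$. Adding the two groups gives (7).

(c) Apply Hölder's inequality to $|w_i|=|w_i|^{2/3}|w_i|^{1/3}$. With part (a) and the case $(\alpha,m)=(1/2,0)$ of (7),
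$$1\le\Big(\sum\nolimits_\pm|w_i|\Big)^3\le\Big(\sum\nolimits_\pm w_i^2\Big)\Big(\sum\nolimits_\pm|w_i|^{1/2}\Big)^2\le C\,nh\sum\nolimits_\pm w_i^2.\qquad∎$$

### A.4 Proof of Theorem 2

Put $a_i=nh\,w_i^2$. Lemma 3(c), and (7) with $(\alpha,m)=(2,4),(4,0),(1,3)$, give in turn
$$\sum_ia_i\ge\frac1C,\qquad \sum_ia_iU_i^4\le C,\qquad \sum_ia_i^2\le\frac C{nh},\qquad \sum_i|w_i||X_i|^3\le Ch^3\Big(1+\frac1\rho\Big)\le Ch^2b. \tag{10}$$

*Variance estimation.* Let $A=\sum a_i\Sigma_i$ and $\hat A=\sum a_i\hat\varepsilon_i\hat\varepsilon_i'$, so that $\mathcal V^{\mathtt{bc}}=s'As$ and $\tilde{\mathcal V}^{\mathtt{bc}}=\tilde s'\hat A\tilde s$. Over units with $a_i>0$, the matrices $\Sigma_i$ converge uniformly to the positive definite $\Sigma_\pm$. By (10) and $s\ne0$, therefore, $A$ is bounded and $1/C\le\mathcal V^{\mathtt{bc}}\le C$. Lemma 1 gives $\hat A-A\to_{\mathbb P}0$, and Lemma 2 gives $\tilde s\to_{\mathbb P}s$. Hence $\tilde{\mathcal V}^{\mathtt{bc}}/\mathcal V^{\mathtt{bc}}\to_{\mathbb P}1$.

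*Normality.* Define
$$G=\sqrt{nh}\sum_iD_iw_i\varepsilon_i,\qquad R=\sum\nolimits_+w_i\mu_+(X_i)-\sum\nolimits_-w_i\mu_-(X_i)-\tau_S.$$
Because $\tau_Z=0$, the identity $\tilde s'\tau_S=\tau$ holds exactly. Thus (6) gives
$$\tilde T=\frac{s'G}{\sqrt{\mathcal V^{\mathtt{bc}}}}+\frac{(\tilde s-s)'G}{\sqrt{\mathcal V^{\mathtt{bc}}}}+\Delta_n,\qquad \Delta_n:=\frac{\sqrt{nh}\,\tilde s'R}{\sqrt{\mathcal V^{\mathtt{bc}}}}. \tag{11}$$

The first term is a sum of independent centered variables. Their variances sum to one, and their fourth moments sum to at most $C\sum a_i^2\to0$. By Lyapunov's theorem it converges in distribution to $\mathcal N(0,1)$.

The second term is $o_{\mathbb P}(1)$, since $\mathbb E|G|^2=\operatorname{tr}A\le C$ and $\tilde s\to_{\mathbb P}s$.

For the third, expand $\mu_\pm$ to second order at zero. By Lemma 3(a), the Taylor polynomials contribute exactly $\mu_+-\mu_-=\tau_S$. The remainders give $|R|\le C\sum|w_i||X_i|^3\le Ch^2b$ by (10). Hence $\Delta_n=O_{\mathbb P}(\sqrt{nh^5b^2})$. ∎

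### A.5 Proof of Theorem 3

Pass to a subsequence along which $nh^5b^2$ is bounded away from zero and (2) holds almost surely. Along it, $\rho^2=nh^7/(nh^5b^2)\to0$. For the stated distribution $\tilde s'R=\sum_+w_iX_i^3$, so
$$\frac{\tilde s'R}{h^2b}=\rho\sum\nolimits_+\ell_i(X_i/h)^3-\kappa_+\lambda=-\kappa_+\lambda+o(1),\qquad \lambda:=\sum\nolimits_+q_i(X_i/b)^3.$$

Let $\pi_j$ be the monic polynomial of degree $j$ orthogonal to all polynomials of lower degree under the weight $k$ on $(0,1)$. Then $u^j-\pi_j(u)$ is the weighted least squares projection of $u^j$ on the lower degrees. By (2), $\kappa_+$ converges to the constant term of $u^2-\pi_2(u)$, and $\lambda$ converges to the coefficient of $u^2$ in $u^3-\pi_3(u)$.

It is classical that $\pi_j$ has $j$ roots in $(0,1)$. Otherwise, multiplying it by $\prod_l(u-u_l)$, taken over its fewer than $j$ sign changes there, would give a nonzero polynomial of constant sign with zero $k$-weighted integral. So $\lim\kappa_+$, which is minus the product of the roots of $\pi_2$, is negative. Likewise $\lim\lambda$, the sum of the roots of $\pi_3$, is positive.

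Thus $\tilde s'R/(h^2b)$ has a positive limit. Since $\mathcal V^{\mathtt{bc}}\le C$, we get $\Delta_n\ge\sqrt{nh^5b^2}/C\ge\delta$ for some $\delta>0$ and all large $n$. By A.4, with $\Phi$ the standard normal distribution function,
$$\limsup\,\mathbb P[\tilde T\le0\mid X_1,X_2,\dots]\le\Phi(-\delta)<1/2$$
almost surely along the subsequence. Fatou's lemma gives $\limsup\mathbb P[\tilde T\le0]<1/2$ along it, which rules out convergence to $\mathcal N(0,1)$. ∎

### A.6 Proof of Theorem 1 and the Remaining Probability Limits

By Taylor's theorem and (3),
$$\sum\nolimits_\pm\ell_i\mu_\pm(X_i)=\mu_\pm+\tfrac12h^2\kappa_\pm\mu_\pm^{(2)}+O(h^3).$$
So $s'\hat\tau_S$ has conditional bias $h^2\mathcal B(h)+O(h^3)$. By independence, its conditional variance is exactly $\mathcal V(h)/(nh)$. This proves Theorem 1. ∎

We finish with the other four estimators in CCFT's Lemma 1. Subtracting a common vector from $Z_i$ in (1) changes only $\beta_0$, so their common-demeaning estimator equals $\tilde\tau$. The remaining three fit a separate covariate coefficient on each side, after subtracting a vector $\hat c_\pm$ from $Z_i$ on that side. Partialling out as in (5) and A.2, each equals
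$$\sum_iD_i\ell_iY_i-\Big(\sum\nolimits_+\ell_iZ_i-\hat c_+\Big)'g(\hat\Omega_+)+\Big(\sum\nolimits_-\ell_iZ_i-\hat c_-\Big)'g(\hat\Omega_-).$$
Write $\mu_{Z\pm}$ for the covariate block of $\mu_\pm$. If $\hat c_\pm\to_{\mathbb P}c_\pm$, then (4) and (9) give the limit
$$\tau-(\mu_{Z+}-c_+)'g(\Sigma_+)+(\mu_{Z-}-c_-)'g(\Sigma_-).$$
There are three cases.

- Without centering, $c_\pm=0$.
- The one-sided averages of $Z_i$ over $|X_i|\le h$ have means $\mu_{Z\pm}+O(h)$ and variances $O(1/(nh))$. Centering at them gives $c_\pm=\mu_{Z\pm}$.
- Centering at the pooled average gives $c_\pm=(\mu_{Z+}+\mu_{Z-})/2$, since $N_+(h)/N_-(h)\to1$ by (2).

These are the three limits stated by CCFT. ∎
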